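# Bayesian Optimization with Maximum Likelihood Hyperparameters: Near-√T Regret for Expected Improvement and Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization is usually run by refitting the hyperparameters of a Gaussian process (GP) by maximum likelihood and plugging them into an acquisition rule. For expected improvement (EI) and Thompson sampling (TS), the regret of this procedure has remained open. We study the noisy Bayesian setting, with a Matérn GP of smoothness $\nu>2$ whose signal variance, coordinate lengthscales and noise variance are unknown. We prove that unmodified EI and TS have cumulative regret $\sqrt T\,\mathrm{polylog}(T)$ almost surely, in every dimension. No variance inflation or forced exploration is needed, and the hyperparameters need not be identifiable. The main step bounds the information gain of the realized queries by a power of $\log T$, before anything is known about convergence.

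## 1 Introduction

Bayesian optimization (BO) uses noisy evaluations of an unknown function to solve

$$\underset{x\in\mathcal X}{\text{maximize}}\ f(x),\qquad \mathcal X=[0,1]^d. \tag{1}$$

A GP is fitted to the observations, and an acquisition rule such as EI (Jones et al., 1998) or TS selects the next query. The GP has hyperparameters, which are commonly re-estimated after each observation by maximizing the marginal likelihood. The estimates therefore determine the data from which they are next computed.

The existing theory falls into two groups. The first assumes that the prior is known. Srinivas et al. (2010) and Russo and Van Roy (2014) bounded the regret of GP-UCB and TS through the maximum information gain; see Takeno and Iwazaki (2026) for further results on TS. In Scarlett (2018), the author proved an $\Omega(\sqrt T)$ lower bound on expected regret for $d=1$. In Iwazaki (2025), the author obtained $\tilde O(\sqrt T)$ regret for GP-UCB with Matérn kernels satisfying $2\nu+d\le\nu^2$. For unmodified EI, Wang et al. (2025) gave the bound $\tilde O(T^{(3\nu+2d)/(4\nu+2d)})$.

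The second group allows unknown hyperparameters, but mostly changes the algorithm. In Bull (2011), the author showed that noise-free EI with the usual estimates can fail on a fixed function, and replaced the estimator. Wang and de Freitas (2014) and Berkenkamp et al. (2019) shrink the lengthscales and enlarge the uncertainty. Ha et al. (2023) add random queries and alter the training loss. Ziomek et al. (2025) eliminate candidates from a finite set of priors. Sandberg and Chehreghani (2025) sample the prior from a hyperposterior, and point out that maximum likelihood lacks guarantees. The closest work is Wang (2026), which analyzes GP-UCB with maximum likelihood estimates of the Matérn variance and lengthscale, for known noise variance.

GP-UCB has a confidence parameter that can be enlarged to absorb estimation error. EI and TS have none. This raises two questions: *1) Can the feedback between estimation and sampling trap these algorithms? 2) If not, does estimation change their rate of regret?*

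We know of no cumulative regret bound for noisy EI or TS with maximum likelihood estimates over a continuum of hyperparameters. Our contributions are as follows.

- First, we prove that both algorithms have regret $\sqrt T\,\mathrm{polylog}(T)$ almost surely, for all $d$ and all $\nu>2$. This includes the Matérn-5/2 kernel and maximizers on the boundary.
- Second, we show that their realized information gain is polylogarithmic. Consequently, the fitted posterior standard deviation bounds the prediction error up to a polylogarithmic factor.
- Third, we reduce both results to two inequalities on the acquisition rule, which are easy to check for other rules.

Section 2 gives the setting. Section 3 studies the fitted posterior, Section 4 bounds the information gain, and Section 5 bounds the regret. Section 6 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Gaussian process and marginal likelihood

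The hyperparameter $\theta=(a,l_1,\dots,l_d,\lambda)$ consists of the signal variance, the lengthscales and the noise variance. The Matérn kernel is

$$k_\theta(x,x')=\int e^{i\omega\cdot(x-x')}S_\theta(\omega)\,d\omega,\qquad S_\theta(\omega)=c_{\nu,d}\,a\,l_1\cdots l_d\Big(2\nu+\sum_jl_j^2\omega_j^2\Big)^{-\nu-d/2}.$$

Under $P_\theta$, we have $f\sim GP(0,k_\theta)$ and $y_t=f(x_t)+\varepsilon_t$, with independent $\varepsilon_t\sim\mathcal N(0,\lambda)$. Let $K$ be the Gram matrix of $x_1,\dots,x_t$, and let $\mathbf k(x)=(k_\theta(x_i,x))_{i\le t}$. The posterior mean and variance are

$$\mu_t^\theta(x)=\mathbf k(x)^\top(K+\lambda I)^{-1}y_{1:t},\qquad \sigma_t^\theta(x)^2=k_\theta(x,x)-\mathbf k(x)^\top(K+\lambda I)^{-1}\mathbf k(x). \tag{2}$$

The marginal likelihood $\mathcal L_t(\theta)$ is the density of $\mathcal N(0,K+\lambda I)$ at $y_{1:t}$. The true parameter is $\theta^*$ and its estimate is $\hat\theta_t$. We write $P,\mu_t,\sigma_t$ for the quantities under $\theta^*$, and $\hat\mu_t,\hat\sigma_t$ for those under $\hat\theta_t$.

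### 2.2 Acquisition rules

Let $\hat x_t$ maximize $\hat\mu_t$ over $\mathcal X$, and put $\xi_t=\hat\mu_t(\hat x_t)$. For an incumbent $\zeta$ and $Z\sim\mathcal N(0,1)$, define

$$EI_t(x;\zeta)=\mathbb E_Z\big(\hat\mu_t(x)+\hat\sigma_t(x)Z-\zeta\big)^+ .$$

We consider three rules for choosing $x_{t+1}$.

- **EI** maximizes $EI_t(\cdot\,;\zeta_t)$. The incumbent $\zeta_t$ is either the best posterior mean $\xi_t$ or the best sampled posterior mean $\max_{i\le t}\hat\mu_t(x_i)$.
- **TS** maximizes a fresh draw from the posterior under $\hat\theta_t$.
- **GP-UCB** maximizes $\hat\mu_t+\beta_t^{1/2}\hat\sigma_t$, where $\log(t+2)\le\beta_t\le\mathrm{polylog}(t)$. It is covered as a by-product.

> **Algorithm 1 (BO with fitted hyperparameters)**
> 1. Evaluate any finite, nonempty initial design.
> 2. Given $t$ observations, fit $\hat\theta_t$.
> 3. Choose $x_{t+1}$ by the acquisition rule, observe $y_{t+1}$, and return to step 2.

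All selections are measurable.

### 2.3 Regret measures and realized information gain

Let $f^*=\max_{\mathcal X}f$. The cumulative regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$. For every rule, define

$$p_t(x)=\xi_t-\hat\mu_t(x),\qquad \eta_t=\max_xEI_t(x;\xi_t),\qquad s_t=\sigma_t(x_{t+1}),\qquad \Gamma_T=\sum_{t<T}s_t^2 .$$

Up to constants, $\Gamma_T$ is the information gain of the realized queries.

Let $\mathcal F_t$ be generated by the first $t$ queries and observations together with $x_{t+1}$. The algorithm is the same under every $P_\theta$, so $dP_\theta/dP=\mathcal L_t(\theta)/\mathcal L_t(\theta^*)$ on $\mathcal F_t$.

### 2.4 Assumptions

**Assumption 1.** The smoothness $\nu>2$ is known, and $\theta^*$ lies in a compact box $\Theta\subset(0,\infty)^{d+2}$.

**Assumption 2.** For a fixed $\kappa\in(0,1]$, the estimate $\hat\theta_t\in\Theta$ is a function of the data satisfying $\mathcal L_t(\hat\theta_t)\ge\kappa\max_\Theta\mathcal L_t$.

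Both assumptions are in force throughout. The second covers maximum likelihood, and also maximum a posteriori estimation with a positive continuous hyperprior.

Except in Theorem 2, $T$ is a large power of two and $L=\log T$. The constants $c,C$ do not depend on $T$. We write $u\lesssim v$ if $u\le L^Cv$ for all large $T$, with a deterministic exponent. An event has *overwhelming probability* if it fails with probability $O(T^{-K})$ for every fixed $K$.

**Definition 1.** A rule is *admissible* if there is a constant $A\ge1$ such that, $P$-almost surely, for all large $T$,

$$\sum_{t<T}\eta_t^2\le L^A(1+\Gamma_T), \tag{R1}$$

$$p_t(x_{t+1})\le L^A(s_t+\eta_t)\quad\text{for all }t<T. \tag{R2}$$

**Lemma 1.** EI with either incumbent, TS and GP-UCB are admissible.

## 3 Bounds for the fitted posterior

### 3.1 Technical challenges

**Challenge 1.** Wrong hyperparameters can displace the posterior mean. Our bound on the displacement is about $\sqrt{\Gamma_T}$ standard deviations, and the worst-case $\Gamma_T$ is polynomial in $T$. Iwazaki (2025) bounds the realized information gain by showing that the queries approach the optimum. Here that argument would be circular.

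We use the fitted model as a forecaster instead. When its EI is small, it predicts that few further queries can be both competitive and uncertain (Lemma 3). Forecasts made by likelihood maximizers cannot fail often (Lemma 6). Together these facts bound $\Gamma_T$ without locating the optimum.

**Challenge 2.** EI explores only about $\sqrt{\log T}$ standard deviations below its incumbent. A union bound over a polynomial net of hyperparameters costs as much, so it cannot exclude a trap.

Once $\Gamma_T$ is polylogarithmic, a net of polylogarithmic size suffices. Its cost is negligible (Lemma 7).

**Challenge 3.** The fitted posterior need not be optimistic at the optimum.

We use curvature in place of optimism. Small EI forces $\hat x_t$ to be nearly a critical point of $f$ (Lemma 8).

### 3.2 Near-optimal sets

**Definition 2.** A continuous function $g$ on $\mathcal X$ is *regular* if, for each dyadic $r\in[1/T,1]$, at most $L^{d+3}$ closed dyadic cubes of side $r$ meet $\{g\ge\max g-r^\nu\}$.

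**Lemma 2.** Under $P_\theta$, the function $f$ is regular with overwhelming probability, uniformly over $\theta\in\Theta$.

Counts of this kind appear for Brownian motion in Grill et al. (2018). We need a very small failure probability because the lemma will be used for polynomially many $\theta$.

**Lemma 3.** Let $\Pi$ be the posterior under $\theta\in\Theta$ at a time $t<T$, and let $\xi=\max\mu_t^\theta$. Suppose that $\Pi(f\text{ is regular})\ge1-1/L$ and that $\max_x\mathbb E_\Pi(f(x)-\xi)^+\le\eta$, where $\eta\ge1/T$. Then

$$\Pi\big(f^*>\xi+L^{C}\eta\big)\le1/L,\qquad C=C(d,\nu).$$

### 3.3 Events

The next lemma says that the data are typical under any fixed parameter that fits them about as well as the truth.

**Lemma 4.** For any $\theta\in(0,\infty)^{d+2}$, any $\rho>0$ and any events $B_t\in\mathcal F_t$,

$$P\big(\exists t<T:\ B_t\text{ holds and }\mathcal L_t(\theta)\ge\rho\mathcal L_t(\theta^*)\big)\le\rho^{-1}P_\theta(\exists t<T:\ B_t\text{ holds}).$$

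Let $\Theta_T\ni\theta^*$ be a $T^{-5}$-net of $\Theta$ of polynomial size, and let $\theta_t$ be the net point nearest to $\hat\theta_t$. Write $v_t^\theta=\sigma_t^\theta(x_{t+1})^2+\lambda$ for the predictive variance. The one-step forecast error of $\theta$ is

$$D_t(\theta)=\big(\mu_t^\theta(x_{t+1})-\mu_t(x_{t+1})\big)^2+\big(v_t^\theta-v_t^{\theta^*}\big)^2 .$$

**Definition 3.** The event $G_T$ holds if $\max_{i\le T}|y_i|\le L$ and the following hold for all $t<T$.

- (G0) Replacing $\hat\theta_t$ by $\theta_t$ changes $\log\mathcal L_t$, the posterior mean and the posterior standard deviation by at most $T^{-2}$.
- (G1) The posterior under $\theta_t$ gives probability at least $1-1/L$ to regular functions.
- (G2) $|\mu_t^{\theta_t}(x_{i+1})-\mu_i^{\theta_t}(x_{i+1})|\le Ls_i$ for all $i\le t$.
- (G3) $\sum_{i<t}D_i(\theta_t)\le L^2$.

**Lemma 5.** For any acquisition rule, $G_T$ has overwhelming probability under $P$.

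### 3.4 Forecast errors

Let $\mathcal V_t=\{\theta\in\Theta_T:\sum_{i<t}D_i(\theta)\le2L^2\}$, and let $w_t^2=\max_{\theta\in\mathcal V_t}D_t(\theta)$. The sets $\mathcal V_t$ decrease with $t$.

**Lemma 6.** Suppose $\max_{i\le T}|y_i|\le L$. For any $0\le t_1<\dots<t_{J+1}\le T$ and any $\vartheta_j\in\mathcal V_{t_j}$,

$$\sum_{j\le J}\min\Big\{1,\sum_{t_j\le t<t_{j+1}}D_t(\vartheta_j)\Big\}\le L^{d+6}.$$

In particular, $\sum_{t<T}\min\{1,w_t^2\}\le L^{d+6}$.

This is a sum-of-widths bound in the style of Russo and Van Roy (2013). It holds because the forecasts are analytic in $\theta$, uniformly over designs.

## 4 Realized information gain bound

**Theorem 1.** For an admissible rule, almost surely, $\Gamma_T+\sum_{t<T}\eta_t^2\lesssim1$.

**Proof sketch of Theorem 1.** Fix a level $s$. Group the queries with $s_t\approx s$ and small EI into blocks of size $s^{-2}\mathrm{polylog}(T)$. By (R2), their predicted values are nearly nondecreasing. By Lemmas 2 and 3, the model fitted at the start of a block considers its completion unlikely. By Lemma 6, that model is close to the truth on all but polylogarithmically many blocks. Hence few blocks are completed.

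Let $\|\cdot\|$ be the reproducing kernel Hilbert space (RKHS) norm of $k_{\theta^*}$ on $\mathbb R^d$.

**Corollary 1.** For an admissible rule, almost surely,

$$\|\mu_t^\theta\|\lesssim1,\qquad |f(x)-\mu_t^\theta(x)|\lesssim\sigma_t(x).$$

The bounds are uniform over $t\le T$, $x\in\mathcal X$, and $\theta$ in any fixed compact box in $(0,\infty)^{d+2}$.

## 5 Cumulative regret bounds

Call $t\in[T/2,T)$ *settled* if $\eta_t\le T^{-1/4}$. By Theorem 1, the number of unsettled times in this range is $\lesssim\sqrt T$.

### 5.1 Regret at settled times

**Lemma 7.** For an admissible rule, almost surely, $\xi_t\ge f^*-o(1)$ uniformly over settled $t$ as $T\to\infty$.

**Lemma 8.** For an admissible rule, almost surely, uniformly over settled $t$,

$$f^*-f(\hat x_t)\lesssim\eta_t,\qquad f^*-f(x_{t+1})\lesssim\eta_t+s_t .$$

### 5.2 Cumulative regret

**Theorem 2.** Under Assumptions 1 and 2, run Algorithm 1 with EI, TS or any other admissible rule. There is a constant $C=C(d,\nu,A)$ such that, almost surely,

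$$R_T\le\sqrt T\,(\log T)^C\qquad\text{for all sufficiently large integers }T.$$

### 5.3 Implications of our results

With probability one, refitting does not trap EI or TS. For each $\delta>0$, Theorem 2 gives a finite $C_\delta$ such that $R_T\le C_\delta\sqrt T(\log T)^C$ for all $T\ge2$, with probability at least $1-\delta$. For EI, this improves the exponent in Wang et al. (2025), although the hyperparameters are now unknown. Lemma 8 also yields simple regret $\lesssim T^{-1/2}$, by reporting $\hat x_t$ at the time in $[T/2,T)$ with the smallest $\eta_t$.

The exponent $1/2$ is that of the lower bound of Scarlett (2018). That bound concerns expected regret, which we do not bound, because we do not control the growth of $C_\delta$. We have not optimized the power of $\log T$, which increases with $d$.

## 6 Conclusions

EI and TS with maximum likelihood hyperparameters have near-$\sqrt T$ regret on almost every Matérn sample path. The proof uses only that the estimate fits the data about as well as the truth, and never that it converges. Unknown smoothness, $\nu\le2$ and the squared exponential kernel are outside our result.

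## Appendix A: Background information

Write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail. The Cauchy–Schwarz inequality, applied to the likelihood ratio of a shift, gives

$$\bar\Phi(z-u)\le e^{u^2/2}\,\bar\Phi(z)^{1/2}. \tag{3}$$

We use the Dudley and Borell–TIS inequalities in the following form (Adler and Taylor, 2007). Suppose a centered Gaussian process on a subset of $\mathcal X$ has increments with standard deviation at most $\min\{\delta,M|x-x'|\}$. Then its oscillation satisfies

$$\Pr\big(\mathrm{osc}>C\delta\sqrt{\log(2+M/\delta)}+u\delta\big)\le e^{-u^2/2}. \tag{4}$$

Since $\nu>2$, the paths of $f$ are $C^2$. Fernique's theorem gives $\mathbb E_\theta\exp(c\|f\|_{C^1(\mathcal X)}^2)\le C$. This is uniform on compact boxes, since the priors are rescalings of one process. By Doob's inequality, $\sup_t\|\mu_t\|_{C^1(\mathcal X)}<\infty$ almost surely.

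The RKHS of $k_\theta$ is the Sobolev space $H=H^m(\mathbb R^d)$ with $m=\nu+d/2$, and it embeds in $C^2$. Its inner product $\langle\cdot,\cdot\rangle_\theta$ has Fourier weight proportional to $1/S_\theta$. On any compact box,

$$\sup_\omega|S_{\theta'}(\omega)/S_\theta(\omega)-1|\le C|\theta'-\theta|. \tag{5}$$

The same bound holds for complex $\theta'$ within a fixed small distance of $\theta$.

Put $\|g\|_t^2=\|g\|^2+\sum_{i\le t}g(x_i)^2$. For a dyadic cube $Q$, let $\chi_Q$ be a translate and dilate of a fixed smooth bump. It has values in $[0,1]$, equals $1$ on $Q$, and is supported inside the concentric triple $3Q$.

**Lemma A.** The following hold uniformly over designs and over $\theta,\theta'$ in a compact box.

(a) $\sigma_t^\theta(x)$ is within constant factors of $\sup\{g(x):\|g\|_t\le1\}$, and hence of $\sigma_t(x)$. Also, $\sigma_t^\theta(x)\ge c/\sqrt{t+1}$.

(b) For $g\in H$,
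$$\sum_{i\le t}\big(y_i-\mu_t^\theta(x_i)\big)g(x_i)=\lambda\langle\mu_t^\theta,g\rangle_\theta. \tag{6}$$
Moreover, $\|\mu_t^\theta-\mu_t^{\theta'}\|_t\le C|\theta-\theta'|\,\|\mu_t^{\theta'}\|$.

(c) Under the posterior for $\theta$, the variable $W=\sup_{\mathcal X}|f-\mu_t^\theta|/\sigma_t^\theta$ has $\mathbb EW^2\le C\log(t+2)$. For $t\le T$, we have $W\le L$ with overwhelming probability.

(d) If cubes of side $r\le1$ have triples with disjoint interiors, then $\|\sum_Qb_Q\chi_Q\|^2\le Cr^{-2\nu}\sum_Qb_Q^2$.

*Proof.* (a) The posterior covariance is the reproducing kernel for the squared norm $\|g\|_\theta^2+\lambda^{-1}\sum_ig(x_i)^2$. By (5), this is comparable to $\|g\|_t^2$. For the lower bound, take $g=k_\theta(x,\cdot)$.

(b) Equation (6) follows from (2). Let $h=\mu_t^\theta-\mu_t^{\theta'}$, and subtract the two versions of (6) with $g=h$:
$$\lambda\|h\|_\theta^2+\sum_ih(x_i)^2=\lambda'\langle\mu_t^{\theta'},h\rangle_{\theta'}-\lambda\langle\mu_t^{\theta'},h\rangle_\theta .$$
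By (5), the right side is at most $C|\theta-\theta'|\|\mu_t^{\theta'}\|\|h\|$.

(c) The normalized process has unit variance. By (a), its increments have standard deviation at most $\min\{2,C\sqrt{t+1}\,|x-x'|\}$. Apply (4).

(d) For each integer $k\ge0$, the squared $H^k$ norm is at most $C_kr^{d-2k}\sum b_Q^2$. Interpolate between $k=0$ and $k=\lceil m\rceil$. ∎

## Appendix B: Preliminary lemmas and proofs

A *$\delta$-cube* is a cube of side $r\le1$ with $r^\nu\le c_0\delta$, where $c_0$ is a sufficiently small constant.

**Lemma B.1.** There is $n_0=n_0(d,\nu)$ such that the following hold.

(a) If $g$ is regular and $1/T\le\delta\le\Delta$, then $\{g\ge\max g-\Delta\}$ is covered by $CL^{d+3}(\Delta/\delta)^{d/\nu}$ $\delta$-cubes.

(b) Let $Q$ be a $\delta$-cube and $s\ge\delta$. Then $\{x\in Q:\sigma_t^\theta(x)\le s\}$ splits into $(Cs/\delta)^{n_0}$ parts, within each of which increments of $f$ have posterior standard deviation at most $\delta$.

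(c) If $Q$ is an $s$-cube, at most $CLs^{-2}$ times $t<T$ have $x_{t+1}\in Q$ and $s_t>s/2$.

*Proof.* For (a), apply Definition 2 at the smallest dyadic side $R$ with $R^\nu\ge\Delta$, or take $\mathcal X$ itself if $\Delta>1$. Then subdivide.

For (b) and (c), identify $f(x)$ with $e^{i\omega\cdot x}\in L^2(S_\theta)$. On $|\omega|\le1/r$, replace this function by its Taylor polynomial in $x$ of degree $n=\lceil\nu\rceil$ about the center of $Q$. Elsewhere replace it by zero. The squared error is at most
$$C\int\min\{1,r|\omega|\}^{2n+2}S_\theta(\omega)\,d\omega\le Cr^{2\nu}.$$
Thus the variables $f(x)$, $x\in Q$, lie within $Cr^\nu$ of a subspace of dimension $n_0$.

For a given design, posterior residuals are orthogonal projections of these variables. They therefore lie within $\delta/4$ of a subspace of dimension at most $n_0$. Partition its ball of radius $s$ into sets of diameter $\delta/2$. This proves (b).

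For (c), suppose there are $N$ such times. Their Gram matrix is a sum of two positive semidefinite matrices, one of rank at most $n_0$ and one of trace at most $CNr^{2\nu}$. Dropping the other observations only increases posterior variances, so
$$cNs^2\le\log\det(I+K/\lambda^*)\le n_0\log(1+CT)+CNc_0^2s^2 .$$
For small $c_0$ the last term is absorbed into the left side. ∎

**Lemma B.2.** Almost surely, $f$ has a unique maximizer $x^*$. Moreover, $\partial_jf(x^*)\ne0$ whenever $x_j^*\in\{0,1\}$, and the Hessian in the remaining coordinates is nonsingular.

*Proof.* Fix a $C^2$ function $g$. We show that $g+b\cdot x$ has these properties for Lebesgue-almost every $b\in\mathbb R^d$.

The convex function $b\mapsto\max_x(g(x)+b\cdot x)$ is differentiable almost everywhere, and each maximizer is a subgradient. This gives uniqueness. Next let $F$ be a relatively open face of $\mathcal X$, possibly its interior. For a coordinate $j$ normal to $F$, the $C^1$ map $(\nabla_Fg,\partial_jg)$ sends $F$ to a null set in $\mathbb R^{\dim F+1}$. This gives the second property. The critical values of $\nabla_Fg$ are null by Sard's theorem, which gives the third.

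By Fubini's theorem, for some $b$ the function $f+b\cdot x$ has all three properties almost surely. Linear functions on $\mathcal X$ extend to elements of $H$. By the Cameron–Martin theorem, $f+b\cdot x$ and $f$ therefore have equivalent laws. ∎

## Appendix C: Proofs for Sections 2 and 3

**Proof of Lemma 2.** Let $N$ be the largest of the counts in Definition 2 for $f$. Fix $r$, and split the cubes of side $r$ into $3^d$ classes whose triples have disjoint interiors. It suffices to consider a class with more than $L^2$ cubes.

By Lemma A(d), the kernel $k_\theta-c_1^2r^{2\nu}\sum_Q\chi_Q\otimes\chi_Q$ is positive semidefinite for a small constant $c_1\le1$. We may therefore write
$$f=f_0+c_1r^\nu\sum_QZ_Q\chi_Q,$$
where the $Z_Q$ are independent standard normals, independent of $f_0$. Condition on $f_0$. The maxima $Y_Q=\max_Qf=\max_Qf_0+c_1r^\nu Z_Q$ are then independent. Choose $u$ with $\sum_Q\Pr(Y_Q\ge u)=L^2$, and let
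$$I=\{Q:\max_Qf_0\ge u-(L+1)r^\nu\}.$$
By (3) and Cauchy–Schwarz, $\sum_{Q\in I}\Pr(Y_Q\ge u-r^\nu)\le CL\sqrt{|I|}$.

A sum of independent indicators with mean $M$ exceeds $2M+L^2$ with probability at most $e^{-L^2}$, and vanishes with probability at most $e^{-M}$. So, with overwhelming probability, all $|Z_Q|\le L$ and
$$1\le\#\{Q:Y_Q\ge u\}\le3L^2,\qquad \#\{Q\in I:Y_Q\ge u-r^\nu\}\le CL\sqrt{|I|}+L^2 .$$

We count the cubes with $Y_Q\ge f^*-r^\nu$ in two cases.

*Case 1: $f^*\ge u+r^\nu$.* These cubes have $Y_Q\ge u$, so there are at most $3L^2$.

*Case 2: $u\le f^*<u+r^\nu$.* These cubes have $Y_Q\ge u-r^\nu$, and so belong to $I$. Every cube in $I$ has $Y_Q\ge f^*-(2L+2)r^\nu$. Counting at a dyadic scale of order $\min\{1,L^{1/\nu}r\}$ gives $|I|\le CL^{d/\nu}N$.

A union bound over classes and scales yields $N\le CL^2+CL^{1+d/(2\nu)}\sqrt N$. Hence $N\le CL^{2+d/\nu}\le L^{d+3}$. ∎

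**Proof of Lemma 3.** Write $\mu,\sigma$ for the mean and standard deviation under $\Pi$. For dyadic $s$, let
$$U_s=\{x:\ s/2<\sigma(x)\le s,\ \ \xi-\mu(x)\le Ls\},\qquad q_s=\Pi\big(\sup\nolimits_{U_s}f>\xi\big).$$
These sets are empty for large $s$. We claim that, for some $N=L^{C}$,
$$s\ge L\eta\ \text{ and }\ \sum_{s'>s}q_{s'}\le\tfrac12\quad\Longrightarrow\quad q_s\le N\sqrt{\eta/s}. \tag{7}$$

Assume the hypothesis of (7). By Lemma A(c), there is a regular function $g$ with $|g-\mu|\le L\sigma$ everywhere and $g\le\xi$ on each $U_{s'}$ with $s'>s$, since such functions have positive $\Pi$-probability. Then $g\le\xi$ wherever $\sigma>s$, and so $\max g\le\xi+Ls$. On $U_s$ we have $g\ge\xi-2Ls$. Thus $U_s\subset\{g\ge\max g-3Ls\}$.

Apply Lemma B.1(a,b) with $\delta=s/L$. This splits $U_s$ into $L^{C}$ parts, on which increments have standard deviation at most $\delta$. By (4), with overwhelming probability, $f-\mu$ oscillates by at most $s$ on every part.

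In each part, choose $x$ with $\mu(x)$ within $s$ of its supremum over the part. If $f$ exceeds $\xi$ in that part, then $f(x)>\xi-2s$. Markov's inequality gives $\Pi(f(x)>\xi+s)\le\eta/s$. Since $3s\le6\sigma(x)$, inequality (3) gives $\Pi(f(x)>\xi-2s)\le C\sqrt{\eta/s}$. Summing over the parts proves (7).

Let $s_0$ be the smallest dyadic number that is at least $16N^2L^2\eta$. Downward induction with (7) gives
$$\sum_{s\ge s_0}q_s\le\frac{N\sqrt{\eta/s_0}}{1-2^{-1/2}}\le\frac{0.9}{L}.$$
Outside these events, $|f-\mu|\le L\sigma$ implies $f^*\le\xi+Ls_0$. ∎

**Proof of Lemma 4.** Let $\tau$ be the first time at which both conditions hold. On $\{\tau=t\}$ the likelihood ratio is at least $\rho$, so $P_\theta(\tau=t)\ge\rho P(\tau=t)$. Sum over $t<T$. ∎

**Proof of Lemma 5.** The bound on the $y_i$ follows from Gaussian tails. Kernel entries are $C$-Lipschitz in $\theta$, and $\|(K+\lambda I)^{-1}\|\le C$. By (2) and the lower bound in Lemma A(a), the three quantities in (G0) are $T^3$-Lipschitz in $\theta$. This proves (G0), and gives $\mathcal L_t(\theta_t)\ge(\kappa/2)\mathcal L_t(\theta^*)$.

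Fix $\theta\in\Theta_T$. Under $P_\theta$, property (G1) with $\theta$ in place of $\theta_t$ has overwhelming probability, by Lemma 2 and Markov's inequality. So does (G2). Indeed,
$$\frac{\mu_t^\theta(x_{i+1})-\mu_i^\theta(x_{i+1})}{\sigma_i^\theta(x_{i+1})}$$
is a conditional expectation of a standard normal variable, and is sub-Gaussian by Jensen's inequality. Lemma 4 and a union bound over $\Theta_T$ transfer both properties to $\theta_t$ under $P$.

The predictive variances lie in a fixed compact subset of $(0,\infty)$. The Hellinger affinity of the two normal forecasts is therefore at most $e^{-cD_t(\theta)}$. It follows that
$$\big(\mathcal L_t(\theta)/\mathcal L_t(\theta^*)\big)^{1/2}\exp\Big(c\sum_{i<t}D_i(\theta)\Big)$$
is a nonnegative $P$-supermartingale starting at $1$. The maximal inequality and a union bound over $\Theta_T$ give (G3). ∎

**Proof of Lemma 6.** By (5), there is a fixed complex neighborhood of $\Theta$ on which $\operatorname{Re}S_\theta>0$ and $\operatorname{Re}\lambda\ge c$. There, $\operatorname{Re}z^*(K+\lambda I)z\ge c|z|^2$ for all complex $z$, so $\|(K+\lambda I)^{-1}\|\le C$. By (2), the two differences in $D_t(\theta)$ are holomorphic on this neighborhood and bounded by $T^2$.

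Cover $\Theta$ by finitely many polydiscs of radius $\rho/2$, with real centers, whose doubles lie in the neighborhood. Assign each $\theta$ to one of them. Let $\psi(\theta)$ list the monomials of degree at most $CL$ in $(\theta-\text{center})/\rho$, using a separate block of coordinates for each polydisc. Then $\psi$ has dimension at most $CL^{d+2}$ and norm at most $C$.

By Cauchy's estimates, each difference is within $T^{-5}$ of a linear function of $\psi(\theta)$ with coefficients bounded by $T^2$. Hence there are positive semidefinite matrices $M_t$ with
$$\|M_t\|\le T^5,\qquad |D_t(\theta)-\psi(\theta)^\top M_t\psi(\theta)|\le1/T .$$

Put $V_j=I+\sum_{t<t_j}M_t$, $\psi_j=\psi(\vartheta_j)$ and $u_j=\psi_j^\top(V_{j+1}-V_j)\psi_j$. Since $\vartheta_j\in\mathcal V_{t_j}$, we have $\psi_j^\top V_j\psi_j\le3L^2$. All eigenvalues of $V_j^{-1/2}V_{j+1}V_j^{-1/2}$ are at least $1$, so
$$\frac{\det V_{j+1}}{\det V_j}\ge\frac{\psi_j^\top V_{j+1}\psi_j}{\psi_j^\top V_j\psi_j}\ge1+\frac{u_j}{3L^2}.$$
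Thus $\sum_j\min\{1,u_j\}\le6L^2\log\det V_{J+1}\le CL^{d+5}$. The approximation errors add at most $1$. ∎

**Proof of Lemma 1.** The initial design does not affect (R1) or (R2), since it is finite and $s_t>0$.

*EI.* We use the argument of Wang et al. (2025), which turns a lower bound on the variance into a lower bound on EI; see also Wang and de Freitas (2014) and Nguyen et al. (2017).

At a point where $\hat\mu_t=\zeta_t$, Lemma A(a) shows that EI is at least $c/\sqrt{t+1}$. If $z=(\zeta_t-\hat\mu_t(x_{t+1}))/\hat\sigma_t(x_{t+1})$ is positive, then EI at $x_{t+1}$ is at most $C\phi(z)$. Hence $\zeta_t-\hat\mu_t(x_{t+1})\le C\sqrt L\,s_t$.

Let $a_t=(\hat\mu_t(x_{t+1})-\zeta_t)^+$. Since $\zeta_t\le\xi_t$,
$$\max\{\eta_t,\ \xi_t-\zeta_t\}\le EI_t(x_{t+1};\zeta_t)\le a_t+Cs_t .$$
These bounds give $p_t(x_{t+1})\le C\sqrt L\,s_t$, and hence (R2). If $\zeta_t=\xi_t$, then $a_t=0$ and (R1) follows.

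For the sampled incumbent, work on $G_T$, which almost surely holds for all large $T$. Put $\delta_i=Ls_i+w_i+T^{-2}$ and $u_i=\mu_i(x_{i+1})-\delta_i$. By (G0), (G2) and (G3), $|\hat\mu_t(x_{i+1})-\mu_i(x_{i+1})|\le\delta_i$ for $i\le t$. Therefore
$$a_t\le\big(u_t-\max_{i<t}u_i\big)^++2\delta_t .$$
The first terms telescope to $\max_tu_t-u_0\le CL$. Since also $\eta_t\le C$, we obtain
$$\sum_{t<T}\eta_t^2\le CL^2(1+\Gamma_T)+C\sum_{t<T}\min\{1,w_t^2\}.$$
Lemma 6 gives (R1).

*TS.* Let $\tilde f_t$ be the draw, and let $W_t=\sup|\tilde f_t-\hat\mu_t|/\hat\sigma_t$. Comparing $\tilde f_t$ at $x_{t+1}$ and $\hat x_t$ gives
$$p_t(x_{t+1})\le W_t\big(\hat\sigma_t(x_{t+1})+\hat\sigma_t(\hat x_t)\big).$$
Since $\phi(0)\hat\sigma_t(\hat x_t)\le\eta_t$, Lemma A(c) gives (R2).

Let $\tilde{\mathbb E}$ denote expectation over the draw. Then
$$\eta_t\le\tilde{\mathbb E}(\max\tilde f_t-\xi_t)^+\le\tilde{\mathbb E}\big[W_t\hat\sigma_t(x_{t+1})\big],$$
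so $\eta_t^2\le CL\,\tilde{\mathbb E}s_t^2$. As $s_t$ is bounded, $\exp(\sum_{t<n}(c\,\tilde{\mathbb E}s_t^2-s_t^2))$ is a nonnegative supermartingale for small $c$. It is almost surely bounded, which gives (R1).

*GP-UCB.* Comparison with $\hat x_t$ gives (R2). For any $x$,
$$EI_t(x;\xi_t)\le\big(\beta_t^{1/2}\hat\sigma_t(x)-p_t(x)\big)^++Ce^{-\beta_t/2}\le\beta_t^{1/2}\hat\sigma_t(x_{t+1})+C/\sqrt{t+2}.$$
The last term is at most $Cs_t$, which gives (R1). ∎

## Appendix D: Information gain proofs

**Proof of Theorem 1.** Call $t<T$ *active* if $\eta_t\le2L^As_t$ and $w_t\le s_t$. On $G_T$, condition (R1) and Lemma 6 show that the other times contribute at most $(1+\Gamma_T)/4+CL^{d+6}$ to $\Gamma_T$.

Since $cT^{-1/2}\le s_t\le C$, only $O(L)$ dyadic levels occur. Fix one level $s$, and call $t$ *marked* if it is active and $s/2<s_t\le s$. Being marked is $\mathcal F_t$-measurable. It suffices to show that the number of marked times is $\lesssim s^{-2}$. Put $b=L^{2A+1}$.

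*Step 1: predicted values are nearly nondecreasing.* Assume $G_T$ and (R2). At a marked time $t$, the maximal EI under $\theta_t$ with incumbent $\max\mu_t^{\theta_t}$ is at most $bs$, and
$$\mu_t^{\theta_t}(x_{t+1})\ge\max\mu_t^{\theta_t}-4L^{2A}s. \tag{8}$$

Let $i\le t$ be marked, and suppose that $\vartheta=\theta_i$ satisfies $\sum_{i\le i'<t}D_{i'}(\vartheta)\le1$. By (G3), both $\vartheta$ and $\theta_t$ belong to $\mathcal V_t\subset\mathcal V_i$. Hence
$$\begin{aligned}
\mu_t^{\vartheta}(x_{t+1})&\ge\mu_t^{\theta_t}(x_{t+1})-2s&&\text{since }w_t\le s,\\
\mu_t^{\theta_t}(x_{t+1})&\ge\mu_t^{\theta_t}(x_{i+1})-4L^{2A}s&&\text{by (8)},\\
\mu_t^{\theta_t}(x_{i+1})&\ge\mu_i^{\theta_t}(x_{i+1})-Ls&&\text{by (G2)},\\
\mu_i^{\theta_t}(x_{i+1})&\ge\mu_i^{\vartheta}(x_{i+1})-2s&&\text{since }w_i\le s.
\end{aligned}$$
Combining these with (8) at time $i$ gives
$$\mu_t^\vartheta(x_{t+1})\ge\max\mu_i^\vartheta-bs. \tag{9}$$

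*Step 2: completing a block is unlikely under the fitted model.* Let $n=\lceil L^{C_1}s^{-2}\rceil$, with $C_1$ chosen below. Let $t_j$ be the $((j-1)n+1)$-th marked time, or $T$ if there is none. Block $j$ is $[t_j,t_{j+1})$, and it is *complete* if $t_{j+1}<T$. Put $\vartheta_j=\theta_{t_j}$.

Let $E_j\in\mathcal F_{t_{j+1}}$ be the event that block $j$ is complete and that:

1. at time $t_j$, the posterior under $\vartheta_j$ satisfies (G1) and has maximal EI at most $bs$;
2. $\sum_{t_j\le t<t_{j+1}}D_t(\vartheta_j)\le1$;
3. every marked $t$ in the block satisfies (9) with $i=t_j$.

Fix a history up to $t_j<T$ that satisfies item 1, and continue the algorithm under $P_{\vartheta_j}$. By Lemma 3 and Gaussian tails, the following hold together with probability at least $1-3/L$:

- $f$ is regular;
- $f^*\le\max\mu_{t_j}^{\vartheta_j}+L^Cbs$;
- $|f(x_{t+1})-\mu_t^{\vartheta_j}(x_{t+1})|\le Ls_t$ for all $t_j\le t<T$.

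If item 3 also holds, every marked query of the block lies in $\{f\ge f^*-L^{C'}s\}$. By Lemma B.1(a,c), there are at most $L^{C''}s^{-2}$ such queries, where $C''$ does not depend on $C_1$. Take $C_1>C''$. The block then cannot be complete, so
$$P_{\vartheta_j}(E_j\mid\mathcal F_{t_j})\le3/L .$$

*Step 3: change of measure.* Let $q$ and $q_*$ be the one-step forecast densities under $\vartheta_j$ and $\theta^*$. Write $v,v_*$ for their variances and $\Delta$ for the difference of their means. For a small fixed $\alpha>0$, the quantity $v_\alpha=(1+\alpha)v-\alpha v_*$ is bounded below, and
$$\int q_*^{1+\alpha}q^{-\alpha}=\Big(\frac{v^{1+\alpha}}{v_*^{\alpha}v_\alpha}\Big)^{1/2}\exp\Big(\frac{\alpha(1+\alpha)\Delta^2}{2v_\alpha}\Big)\le e^{CD_t(\vartheta_j)} .$$
The inequality holds because the logarithm of the prefactor and its derivative vanish at $v=v_*$.

Let $\Lambda$ be the likelihood ratio of $\vartheta_j$ to $\theta^*$ over the block. Optional stopping and item 2 give $\mathbb E[\Lambda^{-\alpha}\mathbf 1_{E_j}\mid\mathcal F_{t_j}]\le e^C$. By Hölder's inequality,
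$$P(E_j\mid\mathcal F_{t_j})\le\mathbb E[\Lambda\mathbf 1_{E_j}\mid\mathcal F_{t_j}]^{\frac{\alpha}{1+\alpha}}\,e^{\frac{C}{1+\alpha}}\le C(3/L)^{\frac\alpha{1+\alpha}}\le\tfrac14 .$$

*Step 4: counting blocks.* Let $J=\lceil2L^{d+6}\rceil$. By the Azuma–Hoeffding inequality, at least $J/2$ of $E_1,\dots,E_J$ occur with probability at most $e^{-J/8}$.

On the other hand, assume $G_T$ and (R2). By Step 1, $E_j$ occurs for every complete block that satisfies item 2. By Lemma 6, at most $L^{d+6}\le J/2$ complete blocks violate item 2. So if $J$ blocks are complete, at least $J/2$ of the events occur.

Take a union bound over the levels and apply the Borel–Cantelli lemma over $T$. Almost surely, for all large $T$, each level has at most $Jn\lesssim s^{-2}$ marked times. Hence $\Gamma_T\lesssim1$, and (R1) bounds $\sum_{t<T}\eta_t^2$. ∎

**Proof of Corollary 1.** Let $k_t$ be the posterior covariance under $\theta^*$. The sequence $\mu_t$ is an $H$-valued martingale with increments
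$$k_t(\cdot,x_{t+1})\,\big(y_{t+1}-\mu_t(x_{t+1})\big)/v_t^{\theta^*}.$$
The reproducing property used in Lemma A(a) gives $\|k_t(\cdot,x)\|\le\sigma_t(x)$. The increments therefore have conditional second moment at most $Cs_t^2$.

Let $L^{C_2}$ be the bound in Theorem 1, and stop at the first $t$ with $\Gamma_{t+1}>L^{C_2}$. By Doob's inequality, the squared norm of the stopped martingale exceeds $L^{C_2+2}$ with probability at most $CL^{-2}$. This is summable over powers of two. Thus $\max_{t\le T}\|\mu_t\|\lesssim1$ almost surely.

Lemma A(b) now gives $\|\mu_t^\theta-\mu_t\|_t\lesssim1$, and Lemma A(a) gives $|\mu_t^\theta-\mu_t|\lesssim\sigma_t$. Finally, Lemma A(c) gives $|f-\mu_t|\le L\sigma_t$ for all $t\le T$ and all large $T$. ∎

## Appendix E: Cumulative regret bound proof

**Proof of Lemma 7.**

*Step 1: a small net.* For $\theta=(a,l,\lambda)\in\Theta$, let $\theta^\circ=(a\lambda^*/\lambda,l,\lambda^*)$. By (2), $\theta$ and $\theta^\circ$ give the same posterior mean. On the compact set $\Theta^\circ$ of these parameters,
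$$-2\log\mathcal L_t(\theta)=t\log(2\pi\lambda^*)+\log\det(I+K^\theta/\lambda^*)+\Psi_t(\theta),$$
where
$$\Psi_t(\theta)=\min_{g\in H}\Big\{\frac1{\lambda^*}\sum_{i\le t}(y_i-g(x_i))^2+\|g\|_\theta^2\Big\}.$$

The minimum is attained at $\mu_t^\theta$. By (5) and Corollary 1, $\Psi_t$ is $L^C$-Lipschitz on $\Theta^\circ$. The log determinant is at most $C\Gamma_T$, and by (5) it changes by a factor of at most $1+C|\theta-\theta'|$. So it too is $L^C$-Lipschitz. By Lemma A(b), the same holds for $\theta\mapsto\mu_t^\theta\in H$.

Passing from $\theta^\circ$ to $\theta$ multiplies the covariance of $y_{1:t}$ by a scalar. Put $u=\Psi_t(\theta^\circ)/t$. Maximizing over that scalar gives
$$\log\mathcal L_t(\theta)-\log\mathcal L_t(\theta^\circ)\le\tfrac t2(u-1-\log u).$$
Now $\Psi_t(\theta^*)$ is the sum of the squared standardized innovations, which are independent standard normals. By the law of the iterated logarithm and the Lipschitz bound, $t(u-1)^2\le C\log L$ for $T/2\le t<T$. The right side of the last display is therefore at most $C\log L$.

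It follows that there is a deterministic net of $\Theta^\circ$, containing $\theta^*$ and of size $L^C$, with the following property. Almost surely, for large $T$ and each $t\in[T/2,T)$, some net point $\theta_t'$ satisfies
$$\|\hat\mu_t-\mu_t^{\theta_t'}\|\le1/L,\qquad\mathcal L_t(\theta_t')\ge L^{-C}\mathcal L_t(\theta^*). \tag{10}$$

*Step 2: sharper bounds on the fitted mean.* Fix a dyadic $r$ with $r^\nu$ within constant factors of $L^{-1/3}$. Consider the bounds
$$\|\mu_t^\theta\|_{C^1(\mathcal X)}\le\log L,\qquad|\langle\mu_t^\theta,\chi_Q\rangle_\theta|\le r^{-\nu}\log L\quad\text{for all dyadic }Q\subset\mathcal X\text{ of side }r. \tag{11}$$

Under $P_\theta$, the first quantity is at most $\mathbb E_\theta[\|f\|_{C^1(\mathcal X)}\mid\mathcal F_t]$. The inner product is the conditional expectation of a centered normal variable of variance $\|\chi_Q\|_\theta^2\le Cr^{-2\nu}$. By Jensen's and Doob's inequalities, (11) fails at some time with $P_\theta$-probability at most $L^C\exp(-c\log^2L)$.

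Apply Lemma 4 with $\rho=L^{-C}$, and take a union bound over the small net. The resulting probabilities are summable over powers of two. So, almost surely, (11) holds for $\theta=\theta_t'$ and $\theta=\theta^*$, for all $t\in[T/2,T)$ and all large $T$.

*Step 3: no region stays unexplored.* By (10) and (11), $p_t\le3\log L$ on $\mathcal X$. If $\hat\sigma_t(x)\ge L^{-2/5}$ at some $x$, then
$$\eta_t\ge\hat\sigma_t(x)\,\bar\Phi\big(1+p_t(x)/\hat\sigma_t(x)\big)\ge\exp(-L^{9/10})>T^{-1/4}.$$
Hence $\sup_x\sigma_t(x)\le CL^{-2/5}$ at every settled time.

Settled times exist for all large $T$, and $\sigma_t$ decreases with $t$. So $\sigma_t\to0$ uniformly, almost surely. For fixed $x$, we get $\mathbb E(f(x)-\mu_t(x))^2=\mathbb E\sigma_t(x)^2\to0$, and the martingale $\mu_t(x)$ converges almost surely to $f(x)$. Since $\sup_t\|\mu_t\|_{C^1(\mathcal X)}<\infty$, the convergence is uniform on $\mathcal X$.

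*Step 4: the fitted mean at $x^*$.* Let $t$ be settled, and let $Q\ni x^*$ have side $r$. Lemma A(a) gives $1=\chi_Q(x^*)\le CL^{-2/5}\|\chi_Q\|_t$. Hence
$$\sum_{i\le t}\chi_Q(x_i)\ge\sum_{i\le t}\chi_Q(x_i)^2\ge cL^{4/5}-Cr^{-2\nu}\ge r^{-2\nu}.$$

Put $h=\mu_t^{\theta_t'}-\mu_t$. Equations (6) and (11) give $|\sum_i\chi_Q(x_i)h(x_i)|\le Cr^{-\nu}\log L$. So a weighted average of $h$ over $3Q\cap\mathcal X$ has absolute value at most $Cr^\nu\log L$. The $C^1$ bound in (11) then gives
$$|h(x^*)|\le C(r^\nu+r)\log L\to0 .$$
With (10) and Step 3, we conclude that $\xi_t\ge\hat\mu_t(x^*)=f^*-o(1)$. ∎

**Proof of Lemma 8.** For every $x$, we have $\eta_t\ge EI_t(x;\xi_t)\ge\phi(0)\hat\sigma_t(x)-p_t(x)$. Corollary 1 therefore gives
$$|f(x)-\xi_t|\lesssim p_t(x)+\eta_t\qquad\text{for all }x\in\mathcal X. \tag{12}$$
Take $x=\hat x_t$ and use Lemma 7. Then $f(\hat x_t)\to f^*$ along settled times, and so $\hat x_t\to x^*$ by Lemma B.2.

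Suppose the $j$-th coordinate of $\hat x_t$ lies in $(0,1)$. Then $p_t(\hat x_t)=\partial_jp_t(\hat x_t)=0$. Move $\hat x_t$ by $\sqrt{\eta_t}$ along coordinate $j$, in a direction that stays in $\mathcal X$, and call the new point $x$. Since $\|\hat\mu_t\|_{C^2}\le C\|\hat\mu_t\|\lesssim1$, we have $p_t(x)\lesssim\eta_t$. By (12), $|f(x)-f(\hat x_t)|\lesssim\eta_t$. Taylor's formula for $f$ gives
$$|\partial_jf(\hat x_t)|\lesssim\sqrt{\eta_t}\le T^{-1/8}. \tag{13}$$

If $x_j^*\in\{0,1\}$, then $\partial_jf$ is bounded away from zero near $x^*$. For large $T$, (13) is impossible, so the $j$-th coordinate of $\hat x_t$ equals $x_j^*$. Every other coordinate of $\hat x_t$ is interior and satisfies (13).

The Hessian in these coordinates is nonsingular at $x^*$, so $|\hat x_t-x^*|\lesssim\sqrt{\eta_t}$. The gradient in these coordinates vanishes at $x^*$, so $f^*-f(\hat x_t)\lesssim\eta_t$. The second claim follows from (12), applied at $\hat x_t$ and $x_{t+1}$, and from (R2). ∎

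**Proof of Theorem 2.** Consider the times $T/2\le t<T$. By Theorem 1, the unsettled ones number $\lesssim\sqrt T$, and each costs at most $2\|f\|_\infty$. By Lemma 8, Cauchy–Schwarz and Theorem 1, the settled ones cost
$$\lesssim\sum_{t<T}(\eta_t+s_t)\le\Big(2T\sum_{t<T}(\eta_t^2+s_t^2)\Big)^{1/2}\lesssim\sqrt T .$$
Sum over powers of two. The finitely many early ranges contribute a finite amount, and monotonicity of $R_T$ extends the bound to all large integers $T$. Multiplicative constants that depend on $\Theta$ or on the sample path are absorbed by one further power of $\log T$. ∎

## References

- Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.
- Berkenkamp, F., Schoellig, A. P. and Krause, A. (2019). No-regret Bayesian optimization with unknown hyperparameters. *JMLR*.
- Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR*.
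- Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. *NeurIPS*.
- Ha, H., Nguyen, V., Tran-The, H., Zhang, H., Zhang, X. and van den Hengel, A. (2023). Provably efficient Bayesian optimization with unknown Gaussian process hyperparameter estimation. arXiv:2306.06844.
- Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.
- Jones, D. R., Schonlau, M. and Welch, W. J. (1998). Efficient global optimization of expensive black-box functions. *Journal of Global Optimization*.
- Nguyen, V., Gupta, S., Rana, S., Li, C. and Venkatesh, S. (2017). Regret for expected improvement over the best-observed value and stopping condition. *ACML*.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research*.
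- Sandberg, J. and Chehreghani, M. H. (2025). Adaptive prior selection in Gaussian process bandits with Thompson sampling. arXiv:2502.01226.
- Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Takeno, S. and Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Wang, H. (2026). Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049.
- Wang, J., Wang, H., Ng, S. H. and Petra, C. G. (2025). Bayesian optimization with expected improvement: no regret and the choice of incumbent. arXiv:2508.15674.
- Wang, Z. and de Freitas, N. (2014). Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758.
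- Ziomek, J., Adachi, M. and Osborne, M. A. (2025). Time-varying Gaussian process bandits with unknown prior. *AISTATS*.
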